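# TIGHT ALGEBRAIC COMPLEXITY OF THE PROXIMAL OPERATOR OF L1 OVER L2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao's splitting method for $L_1/L_2$ minimization evaluates a proximal operator in every iteration and looks for the sparsity of its output by bisection. We determine how fast this step can be made. We work with deterministic or zero-error algebraic computation trees with root extraction, and with the penalty $(\|\mathbf x\|_1/\|\mathbf x\|_2)^p$ for a fixed rational $p>0$. Minimizing the proximal objective in $\mathbb R^n$ within a factor $1+\varepsilon$, where $0\le\varepsilon\le1/2$, has worst-case complexity $\Theta(n\log\min\{n,1/\varepsilon\})$ if $p<2$, and $\Theta(n)$ if $p\ge2$. For $p<2$, it takes $\Omega(n\log n)$ steps even to tell a one-sparse solution from a dense one, or to approximate a solution with any fixed relative error below one. For $p=1$ we also consider searches that receive the sorted entries and their partial sums one sparsity level at a time. Such a search must inspect on the order of $\min\{n,\varepsilon^{-1/3}\}$ levels, and this is sharp up to a factor $\log^2n$. In particular, no bisection rule of this type is always correct.

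**Key words.** Proximal operator, sparsity, ratio of norms, lower bound, algebraic computation tree, bisection search

**AMS subject classifications.** 90C26, 90C60, 68Q17

## 1. Introduction.

The ratio $\|\mathbf x\|_1/\|\mathbf x\|_2$ is a scale-invariant measure of sparsity [6, 9]. Tao [11] added it to a least-squares loss and solved the resulting model by the alternating direction method of multipliers. The convergence theory of that method, and the later identification theory [13], are stated for iterations that solve a nonconvex proximal subproblem globally. This subproblem is the case $p=1$ of

$$
H^*:=\min_{\mathbf x\in\mathbb R^n}H(\mathbf x),\qquad H(\mathbf x):=\Big(\frac{\|\mathbf x\|_1}{\|\mathbf x\|_2}\Big)^p+\frac\rho2\|\mathbf x-\mathbf q\|_2^2, \tag{1.1}
$$

where $\rho>0$ and the ratio is set to $1$ at the origin. Minimizers of (1.1) are called proximal points.

The formula for a proximal point in [11] depends on its unknown sparsity. Algorithm 3.1 of [11] sorts $\mathbf q$ and bisects on the sparsity. It is offered as a heuristic, and its justification is left open. A valid bisection would allow the sort to be replaced by median finding, giving a linear-time solver. This is what happens for projection onto the $L_1$ ball [4, 5]. Linear-time methods are also available for the proximal operator of $L_1-L_2$ [8] and for projection onto vectors with prescribed $L_1$ and $L_2$ norms [14].

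Later work has supplied further solvers. Tao and Zhang [12] treat nonnegative signals. Jia, Prater-Bennette and Shen [7] reduce the cases $p=1,2$ to problems on the sphere. Shen and Song [10] solve the case $p=1$ exactly by enumerating sparsity levels with partial sums, in linear time once the data are sorted. Thus an exact $O(n\log n)$ solver for $p=1$ is known. We are not aware of an earlier superlinear lower bound for (1.1).

We prove three results, for fixed rational $p>0$ and $0\le\varepsilon\le1/2$. The first two concern deterministic and zero-error algebraic computation trees with root extraction.

(1) Finding $\mathbf x$ with $H(\mathbf x)\le(1+\varepsilon)H^*$ has complexity $\Theta(n\log\min\{n,1/\varepsilon\})$ for $p<2$ and $\Theta(n)$ for $p\ge2$. The square is therefore the smallest power of the ratio with an exact linear-time proximal step.

(2) For $p<2$, the $\Omega(n\log n)$ bound already holds for distinguishing sparsity $1$ from sparsity $\Omega(n)$. It also holds for approximating a proximal point with any fixed relative error below one.

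(3) For $p=1$, a search with the same access to sorted data as the bisection in [11] must inspect on the order of $\min\{n,\varepsilon^{-1/3}\}$ levels, even if it is randomized with bounded error. We give a search that matches this up to a factor $\log^2n$.

The time bounds start from Ben-Or's method [2], which counts connected components. That method does not directly handle a fixed $\varepsilon$: moving a single entry barely changes $H^*$ on our instances, so different orderings need not lie in different components. We combine it with a grid argument of the kind used by Vitushkin and Yomdin to bound covering numbers [15].

Section 2 fixes the model, and Section 3 describes the structure of (1.1). Section 4 gives the algorithms and Section 5 the matching lower bounds. Section 6 treats the search for the sparsity level. Section 7 concludes.

## 2. Preliminary.

We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, $\|\cdot\|=\|\cdot\|_2$ and $1/0=\infty$. Throughout, $n\ge2$, $0\le\varepsilon\le1/2$, and $p>0$ is rational. An *$\varepsilon$-solution* is a vector $\mathbf x$ with $H(\mathbf x)\le(1+\varepsilon)H^*$.

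Signs can be removed and restored in linear time, so we assume $\mathbf q\ge\mathbf 0$ and $\mathbf q\ne\mathbf 0$. The substitution $(\mathbf x,\mathbf q,\rho)\mapsto(\lambda\mathbf x,\lambda\mathbf q,\rho/\lambda^2)$ preserves $H$. Hence our lower bounds hold for every prescribed $\rho$.

**Definition 2.1.** Fix a finite set of everywhere-defined semialgebraic functions, called primitives, that includes the arithmetic operations (division by zero returns zero). In one step, a *computation tree* does one of the following:

- applies a primitive to inputs, earlier results or real constants;
- branches on the sign of such a value;
- writes one output.

A *zero-error algorithm* is a probability distribution on correct trees. Its cost is the largest expected number of steps over all inputs. Deterministic algorithms are a special case.

Our lower bounds hold for every finite set of primitives. They allow, for example, square roots and the trigonometric cubic formula used in [11]. Our upper bounds use comparisons, arithmetic, and real roots of polynomials whose degree is bounded in terms of $p$. By cylindrical decomposition [1], operations of this kind evaluate any fixed semialgebraic function in $O(1)$ steps. The floor function is not a primitive.

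Positive constants $c,C$ depend only on $p$ and the primitives, and may change from line to line.

**Lemma 2.2** (Ben-Or). *Let $S\subseteq\mathbb R^m$ be the set of inputs that a tree accepts within $d$ steps. For every affine subspace $L$, the set $S\cap L$ has at most $C^{m+d}$ connected components.*

*Proof.* We use the following form of the Milnor–Thom bound [2]. A subset of $\mathbb R^l$ defined by polynomial equations and $j$ polynomial inequalities, all of degree at most $r\ge2$, has at most $r(2r-1)^{l+j-1}$ components.

The graph of each primitive is a finite union of sets defined by such systems. Choose an accepting path and one such set for each operation on it. There are at most $C^d$ choices. With one new variable per operation, each choice describes a set in dimension at most $m+d$, with bounded degree and at most $Cd$ inequalities. Restriction to $L$ adds only equations, and projection does not increase the number of components. ∎

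## 3. Proximal operator.

We first reduce (1.1) to one variable. For $p<2$, we then relate $H^*$ to a power-law bound on the tail of $\mathbf q$.

### 3.1. Reduction to one variable.

For $\tau\ge0$, put

$$
\mathbf v(\tau)=(\mathbf q-\tau)_+,\qquad N(\tau)=\|\mathbf v(\tau)\|_1,\qquad R(\tau)=\|\mathbf v(\tau)\|.
$$

Since $0\le\mathbf q\le\tau+\mathbf v(\tau)$ entrywise, every unit vector $\mathbf u$ satisfies

$$
|\langle\mathbf u,\mathbf q\rangle|\le\tau\|\mathbf u\|_1+R(\tau). \tag{3.1}
$$

If $R(\tau)>0$, equality holds for $\mathbf u=\mathbf v(\tau)/R(\tau)$. For $\mathbf x\neq\mathbf 0$ and $\mathbf u=\mathbf x/\|\mathbf x\|$, we also have

$$
H(\mathbf x)\ge\|\mathbf u\|_1^p+\frac\rho2\big(\|\mathbf q\|^2-\langle\mathbf u,\mathbf q\rangle^2\big), \tag{3.2}
$$

with equality exactly when $\mathbf x=\langle\mathbf u,\mathbf q\rangle\mathbf u$.

For notation, order the entries as $q_1\ge\dots\ge q_n$ and set $q_{n+1}=0$. Let $s$ be the multiplicity of $q_1$. Let $\mu_t$ and $\sigma_t$ be the mean and standard deviation of $q_1,\dots,q_t$. Define

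$$
\alpha_0=1,\qquad \alpha_t=\sqrt t\quad(1\le t\le s),\qquad \alpha_t=\frac{N(q_{t+1})}{R(q_{t+1})}\quad(s\le t\le n).
$$

We call $[\alpha_{t-1},\alpha_t]$ the $t$-th *piece*. For $1\le\alpha\le\alpha_n$, let

$$
G(\alpha)=\max\{\langle\mathbf u,\mathbf q\rangle:\|\mathbf u\|=1,\ \|\mathbf u\|_1\le\alpha\},
$$
$$
D(\alpha)=\frac\rho2\big(\|\mathbf q\|^2-G(\alpha)^2\big),\qquad h(\alpha)=\alpha^p+D(\alpha).
$$

The next lemma is the familiar soft-thresholding description (compare [11, 14]) in the form we need.

**Lemma 3.1.** *The following statements hold.*

*(i) On the $t$-th piece, $G(\alpha)=\mu_t\alpha+\sigma_t\sqrt{t-\alpha^2}$.*

*(ii) There is a nonincreasing function $\tau(\alpha)\ge0$, continuous on $[\sqrt s,\alpha_n]$, such that $\tau(\alpha_t)=q_{t+1}$ for $t\in[n]$ and $G'(\alpha)=\tau(\alpha)$ for $\alpha\ne\sqrt s$. Moreover, $G(\alpha)/\alpha$ is nonincreasing.*

*(iii) $H^*=\min_{[1,\alpha_n]}h$. Given $\alpha$ and the parameters of its piece, a vector with objective value $h(\alpha)$ can be formed in $O(n)$ steps.*

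*Proof.* For $t>s$ and $q_{t+1}\le\tau\le q_t$, we have

$$
N=t(\mu_t-\tau),\qquad R^2=t\big(\sigma_t^2+(\mu_t-\tau)^2\big),\qquad\sigma_t>0.
$$

So $N/R$ is a continuous, strictly decreasing map of $[0,q_{s+1}]$ onto $[\sqrt s,\alpha_n]$. Let $\tau(\alpha)$ be its inverse, and let $\mathbf u(\alpha)=\mathbf v/R$ at this threshold. On the $t$-th piece,

$$
\tau(\alpha)=\mu_t-\frac{\sigma_t\alpha}{\sqrt{t-\alpha^2}},\qquad R=\frac{t\sigma_t}{\sqrt{t-\alpha^2}}.
$$

For $\alpha<\sqrt s$, set $\tau(\alpha)=q_1$. Let $\mathbf u(\alpha)$ be a unit vector proportional to $(1,\theta,\dots,\theta)$ on the first $s$ entries and zero elsewhere, with $\theta\in[0,1]$ chosen so that $\|\mathbf u(\alpha)\|_1=\alpha$.

In both cases $\mathbf u(\alpha)$ gives equality in (3.1). Thus $G(\alpha)=\alpha\tau(\alpha)+R(\tau(\alpha))$, which proves (i). Differentiation gives $G'=\tau$ and $(G/\alpha)'=-R/\alpha^2\le0$, which proves (ii).

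The vector $G(\alpha)\mathbf u(\alpha)$ has value $h(\alpha)$. By (3.2), no nonzero vector with ratio $\alpha$ does better. A vector with ratio above $\alpha_n$ has value above $\alpha_n^p=h(\alpha_n)$, and $H(\mathbf 0)>h(1)$. This proves (iii). ∎

### 3.2. A power-law barrier.

Let $0<p<2$, and define

$$
\omega=\frac{2p}{2-p},\qquad B=2+\frac4\omega,\qquad U_{\mathbf q}(\tau)=\sum_i(q_i-\tau)_+^2.
$$

For $W>0$ and $\alpha>0$, differentiation shows that

$$
\min_{\tau>0}\big(\tau\alpha+\sqrt W\tau^{-\omega/2}\big)=\Lambda\alpha^{p/2},\qquad
\Lambda:=\Big(1+\frac2\omega\Big)\Big(\frac\omega2\Big)^{\frac2{\omega+2}}W^{\frac{2-p}4}. \tag{3.3}
$$

The minimizer $\tau_\alpha$ is unique and strictly decreasing in $\alpha$.

**Lemma 3.2.** *Let $0<p<2$ and $\rho=2/\Lambda^2$.*

*(i) If $U_{\mathbf q}(\tau)\le W\tau^{-\omega}$ for all $\tau>0$, then $\Lambda^2H(\mathbf x)\ge\|\mathbf q\|^2$ for all $\mathbf x$. If the hypothesis is strict at $\tau_\alpha$, the conclusion is strict for every $\mathbf x$ with ratio $\alpha$.*

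*(ii) If $U_{\mathbf q}(\tau)\ge W\tau^{-\omega}+\delta$ for some $\tau,\delta>0$, then $\Lambda^2H^*\le\|\mathbf q\|^2-\delta$.*

*Proof.* (i) The case $\mathbf x=\mathbf 0$ is clear. Otherwise, (3.1) at $\tau_\alpha$ and (3.3) give $|\langle\mathbf u,\mathbf q\rangle|\le\Lambda\alpha^{p/2}$, strictly in the stated case. Now apply (3.2).

(ii) Take $\mathbf u=\mathbf v(\tau)/R(\tau)$, $\alpha=\|\mathbf u\|_1$ and $R_0=\sqrt W\tau^{-\omega/2}$. Then

$$
\langle\mathbf u,\mathbf q\rangle^2=(\tau\alpha+R)^2\ge(\tau\alpha+R_0)^2+R^2-R_0^2\ge\Lambda^2\alpha^p+\delta.
$$

The equality case of (3.2) finishes the proof. ∎

The next lemma gives a distribution of entries that touches the barrier along a whole interval.

**Lemma 3.3.** *Let $0<p<2$. There is a finite positive measure $\nu$ on $[1,B]$, with density at least some $d_0>0$ on $(1,2)$, such that $V(\tau):=\int(y-\tau)_+^2\,d\nu(y)$ satisfies $V(\tau)\le\tau^{-\omega}$ for all $\tau>0$, with equality on $[1,2]$.*

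*Proof.* Write $\psi(\tau)=\tau^{-\omega}$. Give $\nu$ the density $-\psi'''/2$ on $(1,2)$, an atom of mass $2^{-\omega}\omega(\omega+2)/16$ at $2$, and an atom of mass $2^{-\omega}\omega^2/16$ at $B$. The two atoms have total mass $\psi''(2)/2$.

The function $V$ is continuously differentiable. On $[2,\infty)$, $\sqrt V$ is the positive part of the tangent line at $2$ to the convex function $\sqrt\psi$. Hence $V\le\psi$ there, and the values and first derivatives of $V$ and $\psi$ agree at $2$.

On $(1,2)$ we have $V''(\tau)=2\nu((\tau,\infty))=\psi''(\tau)$, so $V=\psi$ on $[1,2]$. On $(0,1)$ we have $V''=\psi''(1)\le\psi''$, so $V\le\psi$. ∎

## 4. Computational approach.

The *record* at level $t$ is

$$
\Big(q_t,\ q_{t+1},\ \sum_{i\le t}q_i,\ \sum_{i\le t}q_i^2\Big). \tag{4.1}
$$

After a linear-time computation of $s$ and $\|\mathbf q\|^2$, this record determines the $t$-th piece and the formula for $h$ on it. The least minimizer of $h$ on a piece is a fixed semialgebraic function of boundedly many parameters, so it costs $O(1)$ steps. The same holds for $\max\{\alpha^p,D(\alpha)\}$.

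We use median search, as in [4]. Consider a constant-time test on records whose outcome is monotone in $t$. Suppose its first success lies in a range of $j$ ranks. Suppose also that we hold the unsorted entries of this range and the two sums over all earlier ranks. Linear-time selection [3] produces the middle record and halves the range in $O(j)$ steps. Repeating this finds the first success in $O(j)$ steps in total.

**Theorem 4.1.** *If $p\ge2$, a proximal point can be computed deterministically in $O(n)$ steps. If $0<p<2$, an $\varepsilon$-solution can be computed deterministically in $O(n\log\min\{n,1/\varepsilon\})$ steps.*

*Proof.* Let $p\ge2$. By Lemma 3.1, for $\alpha\neq\sqrt s$,

$$
\frac{h'(\alpha)}\alpha=p\alpha^{p-2}-\rho\,\tau(\alpha)\frac{G(\alpha)}\alpha,
$$

and the right side is nondecreasing on $[1,\alpha_n]$. The test $p\alpha_t^{p-1}\ge\rho q_{t+1}G(\alpha_t)$ is therefore monotone, and it succeeds at $t=n$. If $t$ is its first success, then $h$ is nonincreasing before the $t$-th piece and nondecreasing after it. Minimizing $h$ on that piece solves (1.1).

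Now let $p<2$. If $1/\varepsilon\ge n$, sort the entries and examine every piece. Otherwise, first compute

$$
\Gamma=\min_\alpha\max\{\alpha^p,D(\alpha)\},\qquad\text{so that}\quad\Gamma\le H^*\le2\Gamma.
$$

Since $D$ is nonincreasing, this minimum is attained on the first piece with $\alpha_t^p\ge D(\alpha_t)$. One median search finds that piece. Next consider the grid

$$
\min\{\alpha_n,(1+j\varepsilon\Gamma)^{1/p}\},\qquad 0\le j\le\lceil2/\varepsilon\rceil.
$$

A minimizer of $h$ has $\alpha^p\le2\Gamma$. Rounding it up to the grid raises $\alpha^p$ by at most $\varepsilon\Gamma$ and does not raise $D$. So the best grid point gives an $\varepsilon$-solution.

It remains to evaluate $h$ on the grid. Put $J=\lceil1/\varepsilon\rceil\le n$. In $O(n\log J)$ steps, repeated median splitting divides the ranks into $O(J)$ blocks of size $O(n/J)$ and gives the records at their ends. For each grid point, find its block by binary search and its piece by median search within the block. These searches cost $O(J\log J+n)$ in total. ∎

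## 5. Lower bounds.

We first bound the cost of separating integer vectors from vectors with many half-integer coordinates. We then encode this problem in (1.1).

### 5.1. Counting with a gap.

**Lemma 5.1.** *Let $S$ be the set of inputs that a tree accepts within $d$ steps. Suppose that $S\subseteq[1,k]^m$ and that every point of $S$ has fewer than $m/2$ coordinates in $\mathbb Z+\frac12$. Then*

$$
|S\cap\mathbb Z^m|\le C^{m+d}k^{m/2}.
$$

*Proof.* A *flat* is an affine subspace obtained by fixing fewer than $m/2$ coordinates at half-integers in $[1,k]$. There are at most $2^mk^{m/2}$ flats.

Let $\boldsymbol\xi\in S\cap\mathbb Z^m$, and let $Q$ be the closed unit cube centered at $\boldsymbol\xi$. Choose $\boldsymbol\zeta\in S\cap Q$ with as many half-integer coordinates as possible. Let $I$ index these coordinates, and let $L$ be the flat that fixes them at their values in $\boldsymbol\zeta$. The set

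$$
O=\{\mathbf w\in L:\ |w_i-\xi_i|<1/2\text{ for all }i\notin I\}
$$

is open in $L$ and contains $\boldsymbol\zeta$. Every point of its boundary in $L$ lies in $Q$ and has more than $|I|$ half-integer coordinates, so it is not in $S$. Hence the component $Z$ of $S\cap L$ containing $\boldsymbol\zeta$ lies in $O$.

The pair $(L,Z)$ therefore determines $\xi_i$ for $i\notin I$ and leaves two choices for each $i\in I$. By Lemma 2.2, the number of possible $\boldsymbol\xi$ is at most $2^m\cdot2^mk^{m/2}\cdot C^{m+d}$. ∎

### 5.2. Construction of hard instances.

Let $0<p<2$. Set $W=(n-1)/\nu([1,B])$, define $\Lambda$ by (3.3), and put $\rho=2/\Lambda^2$. Then $\Lambda^2=\Theta(n^{1-p/2})$, and $\Lambda>B$ for large $n$. We use unsorted inputs

$$
\mathbf q\in\{\Lambda\}\times[0,B]^{n-1},\qquad\text{for which}\quad H(\Lambda\mathbf e_1)=\|\mathbf q\|^2/\Lambda^2. \tag{5.1}
$$

**Lemma 5.2.** *There is $c_0>0$ such that the following holds for all large $n$ and all integers $2\le k\le c_0n^{p/6}$. There are an integer $m=\Theta(n)$, a set $\mathcal Y\subseteq[k]^m$ with $|\mathcal Y|\ge(k/e)^m$, a map $\boldsymbol\xi\mapsto\mathbf q(\boldsymbol\xi)$ from $[1,k]^m$ into the set in (5.1), and a polynomial $P$. Both $\mathbf q(\boldsymbol\xi)$ and $P(\boldsymbol\xi)$ are computable in $O(n)$ steps, and they satisfy:*

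*(i) If $\boldsymbol\xi\in\mathcal Y$, then $P(\boldsymbol\xi)=0$ and $\Lambda\mathbf e_1$ is the only proximal point for $\mathbf q(\boldsymbol\xi)$.*

*(ii) If $P(\boldsymbol\xi)=0$ and at least $m/2$ coordinates of $\boldsymbol\xi$ are half-integers, then $H^*\le(1-c_0k^{-3})H(\Lambda\mathbf e_1)$ for $\mathbf q(\boldsymbol\xi)$.*

*Proof.* **Step 1: the variable entries.** Put

$$
W_0=W-B^\omega(2B^2+\Lambda^2),\qquad \ell=\lfloor Wd_0/(64k)\rfloor,\qquad m=k\ell,\qquad K=2k+2.
$$

For large $n$ we have $W_0\ge W/2$ and $m=\Theta(n)$. Divide $[m]$ into $\ell$ groups of size $k$. Give each index $i$ in the $j$-th group the offset $o_i=j/(4\ell)\in(0,1/4]$. Let $\mathcal Y$ consist of the vectors whose restriction to each group is a permutation of $[k]$. Then $|\mathcal Y|=(k!)^\ell\ge(k/e)^m$.

Each coordinate $\xi_i\in[1,k]$ produces two entries in $[1,2]$:

$$
y_i=1+\frac{\xi_i+o_i}K,\qquad z_i=1+\frac{k+1+\xi_i+o_i/2}K.
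$$

All $\boldsymbol\xi\in\mathcal Y$ give the same multiset of $2m$ entries. Let $P(\boldsymbol\xi)$ be $\sum_i[(y_i-1)^3+(z_i-1)^3]$ minus its common value on $\mathcal Y$.

**Step 2: the fixed entries.** The common multiset consists of $\ell$ equally spaced points in each of $2k$ disjoint intervals, of length $1/(4K)$ or $1/(8K)$. Let the measure $\lambda$ spread mass $\ell$ uniformly over each of these intervals. For every $y$, the number of points above $y$ differs from $\lambda((y,\infty))$ by at most one.

The density of $\lambda$ is at most $8\ell K\le32m\le W_0d_0$. Hence $W_0\nu-\lambda$ is a positive measure. Place a fixed entry at each of its quantiles of positive integer tail mass. The number of fixed entries above any $y$ then differs from the tail mass by at most one.

Let $\mathbf q(\boldsymbol\xi)$ consist of $\Lambda$, the variable entries, the fixed entries, and zeros. There are at most $1+W_0\nu([1,B])\le n$ nonzero entries.

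**Step 3: proof of (i).** Let $U^\circ$ be the common function $U_{\mathbf q(\boldsymbol\xi)}$ for $\boldsymbol\xi\in\mathcal Y$. We use the identity

$$
U_{\mathbf q}(\tau)=2\int_\tau^\infty(y-\tau)\,|\{i:q_i>y\}|\,dy.
$$

Apart from the entry $\Lambda$, the tail counts differ from those of $W_0\nu$ by at most two. Thus

$$
\big|U^\circ(\tau)-(\Lambda-\tau)^2-W_0V(\tau)\big|\le2B^2\qquad(0<\tau<B).
$$

By Lemma 3.3 and the choice of $W_0$, it follows that $U^\circ(\tau)<W\tau^{-\omega}$ on $(0,B)$, and that

$$
U^\circ(\tau)\ge W\tau^{-\omega}-Cn^{1-p/2}\qquad(1\le\tau\le2). \tag{5.2}
$$

For $\tau\ge B$ we have $U^\circ(\tau)=(\Lambda-\tau)_+^2$. By (3.3) with $\alpha=1$, this is at most $W\tau^{-\omega}$, with equality only at $\tau_1$.

Lemma 3.2(i) and (5.1) now show that every vector with ratio above one is worse than $\Lambda\mathbf e_1$. Among vectors with at most one nonzero entry, $\Lambda\mathbf e_1$ is the unique best because $\Lambda>B$.

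**Step 4: a test function.** Let $X$ be a random variable with a smooth even density supported in $[-1/8,1/8]$. Define

$$
f(w)=\mathbb E\,\operatorname{dist}(w+X,\mathbb Z)^2-\mathbb EX^2.
$$

The function $f$ is smooth, nonnegative and $1$-periodic. It equals $w^2$ on $[-1/4,1/4]$, and $f(1/2)\ge1/8$. Also $f''\le2$, because $\operatorname{dist}(w,\mathbb Z)^2-w^2$ is a minimum of affine functions. Consequently,

$$
f(\xi)\le2f(\xi+o/2)-f(\xi+o)+o^2/2, \tag{5.3}
$$

and both sides vanish when $\xi\in\mathbb Z$ and $0\le o\le1/4$.

Choose a smooth function $\chi$ equal to $0$ on $(-\infty,0]$, to $-1$ on $[1,k+1]$, and to $2$ on $[k+2,\infty)$. We can bound $\chi$ and its first three derivatives independently of $k$. Set $\phi(y)=(\chi f)(K(y-1))$. Then $|\phi'''|\le Ck^3$ and

$$
\phi(y_i)+\phi(z_i)=2f(\xi_i+o_i/2)-f(\xi_i+o_i). \tag{5.4}
$$

Since $\phi$ vanishes on $(-\infty,1]$, Taylor's formula gives

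$$
\phi(y)=\frac12\int_1^2\phi'''(\tau)(y-\tau)_+^2\,d\tau\qquad(1\le y\le2). \tag{5.5}
$$

**Step 5: proof of (ii).** Let $\boldsymbol\xi$ be as in (ii), and put $\Delta=U_{\mathbf q(\boldsymbol\xi)}-U^\circ$. Only the variable entries contribute to $\Delta$. We have $\int_1^2\Delta=P(\boldsymbol\xi)/3=0$, so $\int_1^2|\Delta|\le2\max_{[1,2]}\Delta$.

On $\mathcal Y$, the sum of (5.4) over $i$ equals $-\sum_io_i^2/2$. Hence (5.3)–(5.5) give

$$
\frac m{16}\le\sum_if(\xi_i)\le\sum_i\Big(\phi(y_i)+\phi(z_i)+\frac{o_i^2}2\Big)=\frac12\int_1^2\phi'''\Delta\le Ck^3\max_{[1,2]}\Delta.
$$

So $\Delta(\tau)\ge cn/k^3$ at some $\tau\in[1,2]$. If $c_0$ is small, the bound $k\le c_0n^{p/6}$ makes this at least twice the error term in (5.2). Lemma 3.2(ii) then yields

$$
\Lambda^2H^*\le\|\mathbf q\|^2-\frac{cn}{2k^3}.
$$

Since $\|\mathbf q\|^2\le Cn$, assertion (ii) follows from (5.1) after decreasing $c_0$ if necessary. ∎

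### 5.3. Complexity of the proximal operator.

**Theorem 5.3.** *Let $0<p<2$, and let $\min\{n,1/\varepsilon\}$ exceed a sufficiently large constant. With $\Lambda$ and $\rho$ as in Section 5.2, consider the following two cases for an input of the form (5.1):*

*(Y) $\Lambda\mathbf e_1$ is the only proximal point;*

*(N) $\Lambda\mathbf e_1$ is not an $\varepsilon$-solution.*

*Every zero-error algorithm that distinguishes (Y) from (N) has cost at least $cn\log\min\{n,1/\varepsilon\}$.*

*Proof.* Take $k=\lfloor\min\{c_0n^{p/6},(c_0/\varepsilon)^{1/3}\}\rfloor$. Then $k$ is large and $\log k\ge c\log\min\{n,1/\varepsilon\}$.

Given a correct tree, construct a tree with input $\boldsymbol\xi\in\mathbb R^m$ as follows. It rejects unless $\boldsymbol\xi\in[1,k]^m$ and $P(\boldsymbol\xi)=0$. It then runs the given tree on $\mathbf q(\boldsymbol\xi)$ and accepts if the answer is (Y). The overhead is $O(n)$ steps.

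By Lemma 5.2(i), the new tree accepts all of $\mathcal Y$. Since $(1+\varepsilon)(1-c_0k^{-3})<1$, Lemma 5.2(ii) shows that it rejects every vector with at least $m/2$ half-integer coordinates.

Apply Lemma 5.1 with $d=\lfloor m\log k/(4\log C)\rfloor$, where $C>1$ is the constant of that lemma. For large $k$, the number of points of $\mathcal Y$ accepted within $d$ steps is at most

$$
C^mk^{3m/4}\le\tfrac12(k/e)^m\le\tfrac12|\mathcal Y|.
$$

The average cost over $\mathcal Y$ is therefore at least $d/2$. For large $k$, subtracting the overhead leaves $cn\log k$. This average bound holds for every correct tree, and hence for every distribution on correct trees. ∎

**Theorem 5.4.** *Fix a rational $p>0$. For deterministic algorithms, and also for zero-error algorithms, the following hold in the model of Section 2 with root extraction.*

*(i) For $n\ge2$ and $0\le\varepsilon\le1/2$, the complexity of computing an $\varepsilon$-solution is*

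$$
\Theta\big(n\log\min\{n,1/\varepsilon\}\big)\quad\text{if }p<2,\qquad\qquad\Theta(n)\quad\text{if }p\ge2.
$$

*(ii) Let $p<2$. For some $c>0$, it takes $\Omega(n\log n)$ steps to distinguish inputs whose only proximal point is one-sparse from inputs whose proximal points all have at least $cn$ nonzero entries.*

*(iii) Let $p<2$ and fix $0\le\theta<1$. It takes $\Omega(n\log n)$ steps to compute $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\bar{\mathbf x}\|\le\theta\|\bar{\mathbf x}\|$ for some proximal point $\bar{\mathbf x}$.*

*Proof.* (i) The upper bounds are Theorem 4.1. Writing the output takes $n$ steps, which gives the lower bound when $p\ge2$ or when $\min\{n,1/\varepsilon\}$ is bounded. In the remaining case, an $\varepsilon$-solution $\hat{\mathbf x}$ satisfies $H(\hat{\mathbf x})\ge H(\Lambda\mathbf e_1)$ under (Y) and $H(\hat{\mathbf x})<H(\Lambda\mathbf e_1)$ under (N). This comparison costs $O(n)$ steps, so Theorem 5.3 applies.

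(ii) Take $\varepsilon=0$, and let $\bar{\mathbf x}$ be a proximal point in case (N). Put $\mathbf u=\bar{\mathbf x}/\|\bar{\mathbf x}\|$ and $\alpha=\|\mathbf u\|_1$. By (3.2), (5.1), and (3.1) at $\tau=B$,

$$
\Lambda\alpha^{p/2}<|\langle\mathbf u,\mathbf q\rangle|\le\Lambda+B(\alpha-1). \tag{5.6}
$$

Thus $\alpha>1$. Concavity gives $\alpha^{p/2}-1\ge\frac p2\alpha^{p/2-1}(\alpha-1)$, so (5.6) implies $\alpha^{1-p/2}>p\Lambda/(2B)$. Therefore $\|\bar{\mathbf x}\|_0\ge\alpha^2\ge cn$, and Theorem 5.3 applies.

(iii) In case (Y), $\|\hat{\mathbf x}\|\le2\Lambda$. In case (N), optimality along the line through $\mathbf u$ gives $\|\bar{\mathbf x}\|=|\langle\mathbf u,\mathbf q\rangle|$. By (5.6) and the bound $\alpha^2\ge cn$, we get $\|\hat{\mathbf x}\|\ge c(1-\theta)n^{p/4}\Lambda$. For large $n$, the norm of $\hat{\mathbf x}$ distinguishes the two cases. ∎

**Remark 5.5.** The condition $\theta<1$ in (iii) cannot be relaxed, since the zero vector has relative error one.

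## 6. Searching for the sparsity level.

We now take $p=1$ and make sorting and summation free. A *level search* knows $n$, $\rho$ and $\varepsilon$. It learns about the sorted vector $\mathbf q$ only by requesting records (4.1), and it may do unlimited computation between requests. It returns a triple $(t,\tau,\lambda)$ with $0\le\tau\le q_t$ and $\lambda\ge0$, which represents

$$
\mathbf x=\lambda\,(q_1-\tau,\dots,q_t-\tau,0,\dots,0). \tag{6.1}
$$

The solution formula of [11] has this form, and Algorithm 3.1 of [11] reads $O(\log n)$ records.

**Example 6.1.** Let $\mathbf q=(1,\dots,1)$ and $\rho=1$. The initial test $\rho\le1/q_1^2$ of that algorithm, which comes from [11, Theorem 3.3(i)], selects a one-sparse vector with value $(n+1)/2$. However, $H(\mathbf q)=\sqrt n$.

The next theorem shows that no change to the tests can make such a bisection exact. Its proof is in the appendices.

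**Theorem 6.2.** *Let $p=1$, $n\ge2$ and $0\le\varepsilon\le1/2$.*

*(i) Suppose a randomized level search returns an $\varepsilon$-solution with probability at least $2/3$ on every input. Then it requests at least $c\min\{n,\varepsilon^{-1/3}\}-2$ records in the worst case.*

*(ii) There is a deterministic level search that always returns an $\varepsilon$-solution after $O(\min\{n,\varepsilon^{-1/3}\log^2n\})$ requests.*

Thus an exact search must inspect a constant fraction of all levels. A search with $O(\log n)$ requests has worst-case relative objective error $\Omega(1/\log^3n)$.

## 7. Conclusions.

For deterministic and zero-error algebraic algorithms, sorting followed by a scan of all levels is an optimal way to evaluate the proximal operator of $L_1/L_2$, up to a constant factor. Allowing relative objective error $\varepsilon\ge1/n$ replaces $\log n$ by $\log(1/\varepsilon)$, and no further saving is possible. Among rational powers of the ratio, exact linear-time evaluation begins at $p=2$.

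These are worst-case bounds for a single proximal step. The time lower bounds do not cover bounded-error randomization or machines with a floor operation. We leave open whether either permits exact evaluation in linear time for $p=1$.

## Appendix A. Proof of Theorem 6.2(i).

We may assume that $\min\{n,\varepsilon^{-1/3}\}$ is large, since otherwise the claim is trivial for small $c$. For $p=1$ we have $\omega=2$. The measure $\nu$ of Lemma 3.3 has density $12y^{-5}$ on $(1,2)$, mass $1/8$ at $2$, and mass $1/16$ at $4$.

**The base instance.** Let $W_0=32\lfloor n/96\rfloor$. The measure $W_0\nu$ has total mass $3W_0\le n$. Its atoms have integer masses, and its continuous part has even mass.

Cut $[1,2]$ into cells of continuous mass two. Each cell has length $\Theta(1/n)$. Replace each cell by two entries, equal to its mean plus and minus its standard deviation. Represent the atoms by repeated entries and pad with zeros. Call the resulting vector $\mathbf q^\circ$.

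Each pair has the same moments of orders $0,1,2$ as its cell, and lies in the concentric interval of twice the length. Hence the cell's contribution to $U_{\mathbf q^\circ}(\tau)-W_0V(\tau)$ vanishes for $\tau$ outside that interval and is $O(n^{-2})$ inside it. These intervals lie in $(0,3)$ and have bounded overlap. So for a suitable $W=W_0+O(n^{-2})$,

$$
U_{\mathbf q^\circ}(\tau)\le W\tau^{-2}\quad(\tau>0),\qquad U_{\mathbf q^\circ}(\tau)\ge W\tau^{-2}-Cn^{-2}\quad(1\le\tau\le2). \tag{A.1}
$$

Define $\Lambda$ by (3.3) and let $\rho=2/\Lambda^2$. By Lemma 3.2(i), the base instance satisfies $\Lambda^2H^*\ge\|\mathbf q^\circ\|^2$.

**Local changes.** Let $L$ be a multiple of five with $L_0\le L\le n/L_0$, where $L_0$ is a large constant. Take a group of $L$ consecutive cells. Its $2L$ entries have the same mean $\mu$ and standard deviation $\sigma=\Theta(L/n)$ as the continuous measure on these cells.

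The density on the group is constant up to a factor $1+O(1/L_0)$, and each cell is an $O(1/L_0)$ fraction of the group. A uniform distribution has half-width $\sqrt3$ times its standard deviation. Hence, for large $L_0$, all $2L$ entries lie within $1.9\sigma$ of $\mu$.

Replace them by $2L/5$ copies of $\mu+2\sigma$ and $8L/5$ copies of $\mu-\sigma/2$. This preserves their number, their sum and their sum of squares. It raises $U(\mu+1.9\sigma)$ by $(2L/5)(\sigma/10)^2\ge cL^3/n^2$.

Choose $J\ge cn/L$ groups whose intervals $[\mu-2\sigma,\mu+2\sigma]$ are disjoint and contained in $(1,2)$. Changing one group at a time, and sorting again, gives instances $\mathbf q^1,\dots,\mathbf q^J$. Each has squared norm $\|\mathbf q^\circ\|^2=O(n)$. For large $L_0$, (A.1) and Lemma 3.2(ii) show that each satisfies

$$
\Lambda^2H^*\le\big(1-c_1(L/n)^3\big)\|\mathbf q^\circ\|^2
$$

for an absolute constant $c_1>0$. Take the smallest admissible $L$ with $c_1(L/n)^3\ge\varepsilon$. Then $J\ge c\min\{n,\varepsilon^{-1/3}\}$, and every $\varepsilon$-solution for $\mathbf q^j$ has $\Lambda^2H<\|\mathbf q^\circ\|^2$.

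**Counting requests.** Suppose the search makes at most $T$ requests. Two more requests, at its output level and at level $n$, suffice to check that its output is admissible and to evaluate $H$ there. The outcome $\Lambda^2H<\|\mathbf q^\circ\|^2$ never occurs on $\mathbf q^\circ$. It occurs with probability at least $2/3$ on each $\mathbf q^j$.

Run the extended search on $\mathbf q^\circ$ and on $\mathbf q^j$ with the same random choices. The two runs agree until a requested record differs. So, with probability at least $2/3$, the run on $\mathbf q^\circ$ requests a record that differs in $\mathbf q^j$.

The two sums are preserved, so the record at $t$ can differ only if $q_t^\circ$ or $q^\circ_{t+1}$ lies in the $j$-th interval. For each $t$, this holds for at most two values of $j$. Summing over $j$ gives $2(T+2)\ge2J/3$. ∎

## Appendix B. Proof of Theorem 6.2(ii).

The records at levels $t$ and $n$ allow us to minimize $H$ over all vectors (6.1) of level $t$. It therefore suffices to find a short list of levels, one of which carries an $\varepsilon$-solution.

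On $[1,\sqrt s]$, the function $h$ is concave. If $h$ attains its minimum there, then level $1$ or level $s$ is optimal. Otherwise a minimizer $\alpha$ lies in $(\sqrt s,\alpha_n)$, because the left derivative of $h$ at $\alpha_n$ is one. Write $\tau=\tau(\alpha)$, $g=G(\alpha)$, $N=N(\tau)$ and $R=R(\tau)$. The equation $h'(\alpha)=0$ reads $\rho g\tau=1$. Since $q_1\le g\le\sqrt n\,q_1$,

$$
\tau_-:=\frac1{\rho q_1\sqrt n}\le\tau\le\tau_+:=\frac1{\rho q_1}.
$$

In both cases some proximal point has the form (6.1), so $n$ requests always suffice. We may thus assume $\varepsilon\ge n^{-3}$. We put levels $1$ and $s$ on the list, finding $s$ by binary search, and analyze the second case.

**The loss from truncation.** Let $t^*=|\{i:q_i>\tau\}|$ and $1\le t\le t^*$. Keep only the first $t$ entries of $\mathbf v(\tau)$, and call the result $\mathbf v'$. Put $R'=\|\mathbf v'\|$, $\alpha'=\|\mathbf v'\|_1/R'$ and $g'=R'+\tau\alpha'$. The vector $\mathbf x'=g'\mathbf v'/R'$ has the form (6.1). Using $\rho g=1/\tau$ and $g=R+\tau\alpha$, we obtain

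$$
H(\mathbf x')-H^*=\alpha'-\alpha+\frac\rho2(g^2-g'^2)\le\alpha'-\alpha+\rho g(g-g')=\frac{R-R'}\tau.
$$

Since $H^*\ge\alpha=N/R$ and $R-R'\le(R^2-R'^2)/R$,

$$
\frac{H(\mathbf x')-H^*}{H^*}\le\frac1{\tau N}\sum_{t<i\le t^*}(q_i-\tau)^2. \tag{B.1}
$$

The right side is at most $N/\tau$, so level $1$ suffices if $N\le\varepsilon\tau$. Otherwise, $N>\varepsilon\tau$ and $N\ge q_1-\tau$ together give $N>\varepsilon q_1/2$.

**The list.** Put $\eta=\varepsilon^{1/3}$. With $j=0,1,2,\dots$, let $\mathcal T$ consist of three families of thresholds:

- the numbers $\tau_-(1+\eta)^j$, up to the first one exceeding $\tau_+$;
- the entries $q_t$ with $t=\lceil(1+\eta)^j\rceil\le n$;
- the solutions $\theta\ge0$ of $N(\theta)=\frac12\varepsilon q_1(1+\eta)^j$.

Since $N(0)\le nq_1$ and $\varepsilon\ge n^{-3}$, there are $O(\eta^{-1}\log n)$ thresholds. For each $\theta\in\mathcal T$ with $\theta\le q_1$, add the level $|\{i:q_i\ge\theta\}|$ to the list. The function $N$ is monotone and affine between consecutive entries, and $N(q_t)=\sum_{i\le t}q_i-tq_t$. So binary search finds each threshold and its level with $O(\log n)$ requests.

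Let $\theta$ be the least member of $\mathcal T$ greater than $\tau$. Then $\theta\le q_1$, and its level $t$ satisfies $1\le t\le t^*$. The three families give, respectively,

$$
\theta-\tau\le\eta\tau,\qquad t^*-t\le\eta t,\qquad t(\theta-\tau)\le N-N(\theta)\le\eta N.
$$

Every entry $q_i$ in the sum in (B.1) is smaller than $\theta$. The relative loss is therefore at most

$$
\frac{(t^*-t)(\theta-\tau)^2}{\tau N}=\frac{\theta-\tau}\tau\cdot\frac{t^*-t}t\cdot\frac{t(\theta-\tau)}N\le\eta^3=\varepsilon.\qquad∎
$$

## REFERENCES

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[2] M. Ben-Or, *Lower bounds for algebraic computation trees*, in Proc. 15th ACM Symposium on Theory of Computing, (1983), pp. 80–86.

[3] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest and R. E. Tarjan, *Time bounds for selection*, J. Comput. System Sci., 7 (1973), pp. 448–461.

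[4] P. Brucker, *An O(n) algorithm for quadratic knapsack problems*, Oper. Res. Lett., 3 (1984), pp. 163–166.

[5] J. Duchi, S. Shalev-Shwartz, Y. Singer and T. Chandra, *Efficient projections onto the $\ell_1$-ball for learning in high dimensions*, in Proc. 25th International Conference on Machine Learning, (2008), pp. 272–279.

[6] P. O. Hoyer, *Non-negative matrix factorization with sparseness constraints*, J. Mach. Learn. Res., 5 (2004), pp. 1457–1469.

[7] J. Jia, A. Prater-Bennette and L. Shen, *Computing proximity operators of scale and signed permutation invariant functions*, preprint, 2024.

[8] Y. Lou and M. Yan, *Fast L1-L2 minimization via a proximal operator*, J. Sci. Comput., 74 (2018), pp. 767–785.

[9] Y. Rahimi, C. Wang, H. Dong and Y. Lou, *A scale-invariant approach for sparse signal recovery*, SIAM J. Sci. Comput., 41 (2019), pp. A3649–A3672.

[10] L. Shen and G. Song, *Proximity operator of the $\ell_1$ over $\ell_2$ function*, preprint, 2026.

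[11] M. Tao, *Minimization of L1 over L2 for sparse signal recovery with convergence guarantee*, SIAM J. Sci. Comput., 44 (2022), pp. A770–A797. Statements and numbering cited here follow the manuscript version marked as submitted on September 2, 2020.

[12] M. Tao and X.-P. Zhang, *Unified analysis on L1 over L2 minimization for signal recovery*, arXiv:2108.01269.

[13] M. Tao, X.-P. Zhang and Z.-H. Xia, *On partly smoothness, activity identification and faster algorithms of L1 over L2 minimization*, arXiv:2401.15405.

[14] M. Thom, M. Rapp and G. Palm, *Efficient dictionary learning with sparseness-enforcing projections*, Int. J. Comput. Vis., 114 (2015), pp. 168–194.

[15] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
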